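\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{known}{Theorem}\renewcommand{\theknown}{\Alph{known}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\one}{\mathbf 1}
\newcommand{\rB}{r_{\mathrm B}}
\newcommand{\rDK}{r_{\mathrm{DK}}}

\title{On the Gap between the Conditions\\ of Balder and Dmitruk--Kuz'kina\\
for Smooth Infinite-Horizon Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\leftskip=10mm\rightskip=\leftskip\noindent
The Dmitruk--Kuz'kina condition bounds the integrals of the utility function
over intervals $[T,T']$ from above by a nonincreasing function $\om(T)\to0$.
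We find exactly for which~$\om$ it implies Balder's condition of strong uniform
integrability. We consider problems with a fixed initial state, a compact
control set and no state constraints, whose data are bounded together with
their first and second derivatives in time and state. The implication holds
throughout this class if and only if $\int_0^\infty\om^{2/3}\,dt<\infty$. If the
integral diverges, the problem with the Lebesgue integral may have no solution,
or a solution different from that of the problem with the improper integral,
even for infinitely smooth data affine in the control. We also find the sharp
exponents for two-sided bounds, for summable majorants and for inward-pointing
state constraints, and a sharp inequality between the two critical discount
rates for a class of smooth autonomous models with exponential growth.

\medskip MSC2020: 49J15, 49J45, 26D10

}\vskip 8mm

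Balder's existence theorem~\cite{Ba} treats the objective functional of an
infinite-horizon problem as a Lebesgue integral and requires the positive part
of the integrand to be strongly uniformly integrable. Dmitruk and
Kuz'kina~\cite{DK} worked with the improper integral and asked only that its
pieces over remote intervals be uniformly small from above. Besov~\cite{Be}
proved that this suffices under essentially Balder's local hypotheses. He also
separated the two conditions by an example in which the pieces beyond time~$T$
are bounded by $2/(T+1)$, and remarked that the two readings of the integral may
lead to different solutions, or to existence in one problem only. The
discrepancy between the two readings was studied earlier by Lykina, Pickenhain
and Wagner~\cite{LPW}. Bogusz~\cite{Bo} proved existence for the improper
integral under a pointwise majorant.

These results leave open how large the gap between the two conditions is. Is
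the slow decay in Besov's example accidental, or does sufficiently fast decay of
the pieces rule out conditional convergence? We have not found this question in
the literature. We answer it for problems with a compact control set, no state
constraints and uniformly smooth data (Theorem~\ref{t1}). In the power scale, a
bound of order $T^{-a}$ on the pieces implies Balder's condition when $a>3/2$.
When $a=3/2$, both phenomena mentioned by Besov occur.

For a single smooth function, such a statement would be an interpolation
inequality of Landau--Kolmogorov type (see~\cite{KZ}). However, the integrand
along an admissible pair is only measurable. Holding the control constant
restores smoothness and gives a pointwise estimate, but for a one-sided bound
this estimate is summable only when $a>2$, and it cannot be improved. We reach
$3/2$ by rearranging the control so that all its losses on a short interval are
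incurred in one block, and then averaging over the choice of this block.
Interpolation inequalities are also used in the study of obstructions to
controllability (see, e.g.,~\cite{BM}), where they are applied to primitives of
a given control. Our inequality instead uses the fact that a bound holds for all
controls at once.

Theorems~\ref{t2} and~\ref{t3} show how the exponent changes with the hypotheses;
their positive parts need only the classical argument with a constant control.
Theorem~\ref{t4} applies the main inequality to exponential discounting.

\medskip

We consider the control system
\begin{equation}\label{sys}
  \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\quad\text{for a.e. }t\in\R_+:=[0,\infty),
  \qquad x(0)=x_0\in\R^n,
\end{equation}
with a real-valued utility function $f_0(t,x,u)$. A control is a measurable
function $u\colon\R_+\to U$, which we always take to be Borel. The set of
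admissible pairs $(x,u)$, with $x$ locally absolutely continuous, is denoted
by~$\Omega$. Under integral signs, $f_0$ stands for $f_0(t,x(t),u(t))$. The two
functionals to be maximized are
$$
  I(x,u):=\int_0^\infty f_0^+\,dt-\int_0^\infty f_0^-\,dt,\qquad
  J(x,u):=\lim_{T\to\infty}\int_0^Tf_0\,dt,
$$
where $f_0^\pm:=\max\{\pm f_0,0\}$ and $\infty-\infty:=-\infty$, as
in~\cite{Be}. The local conditions are as follows:
\begin{enumerate}[(i)]\itemsep=0pt
\item the set $U\subset\R^m$ is nonempty and compact; $f$ and $f_0$ are
continuous on $\R_+\times\R^n\times U$; $f$ is locally Lipschitz in $(t,x)$
uniformly in~$u$; for every control the solution of~\eqref{sys} exists
on~$\R_+$ and stays in a given closed convex set $G\subset\R^n$ (possibly
$G=\R^n$);
\item $f$ and $f_0$ are $k$ times continuously differentiable in $(t,x)$, and
each of their derivatives in $(t,x)$ of order $0,1,\dots,k$ is bounded on
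$\R_+\times G\times U$;
\item the set $\{(\beta,f(t,\xi,v))\mid v\in U,\ \beta\le f_0(t,\xi,v)\}$ is
convex for all $t\ge0$ and $\xi\in G$.
\end{enumerate}
A problem satisfying (i) and~(ii) is said to be \emph{of class~$C^k$},
$1\le k\le\infty$. Condition~(iii) is needed only for existence statements. It
holds if $U$ is convex and the data are affine in~$u$.

By a \emph{tail bound} we mean a nonincreasing function $\om\colon\R_+\to\R_+$
that tends to zero. We compare three conditions at infinity:
\begin{enumerate}[(i)]\itemsep=0pt\setcounter{enumi}{3}
\item $\int_T^{T'}f_0\,dt\le\om(T)$ for all $(x,u)\in\Omega$ and $T'\ge T\ge0$;
\item $\inf_{\lambda\in L_1(\R_+)}\sup_{(x,u)\in\Omega}
  \int_{\{f_0^+>\lambda\}}f_0^+\,dt=0$;
\item there is a $\lambda\in L_1(\R_+)$ such that $f_0(t,x(t),u(t))\le\lambda(t)$
a.e.\ for every $(x,u)\in\Omega$.
\end{enumerate}
The Dmitruk--Kuz'kina condition amounts to~(iv) with some tail bound
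(see~\cite[Proposition~1]{Be}). Condition~(v) is Balder's condition imposed on
the whole of~$\Omega$. Clearly, (vi) implies~(v).

\begin{remark}\label{r1}
In all problems below the integrands are bounded on every finite interval
uniformly over~$\Omega$. Hence (v) is equivalent to
\begin{equation}\label{tails}
  \lim_{T\to\infty}\,\sup_{(x,u)\in\Omega}\int_T^\infty f_0^+\,dt=0,
\end{equation}
and it implies (iv) with some tail bound. Under~(iv), we have $I(x,u)=J(x,u)$ if
$\int_0^\infty f_0^+\,dt<\infty$, and $I(x,u)=-\infty$ if
$\int_0^\infty|f_0|\,dt=\infty$. Thus $I\le J$ under~(iv), and $I=J$ under~(v).
\end{remark}

We will use the following special case of the known existence
theorems.\footnote{To obtain it, take
$A(t):=\{\xi\in A\cap G\mid|\xi-x_0|\le bt\}$ as the state constraint
in~\cite{Ba,Be}, where $b$ bounds $|f|$ on $\R_+\times G\times U$ and $A=\R^n$
in the unconstrained case. If a functional is identically $-\infty$, every pair
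maximizes it.}

\begin{known}[{\cite[Theorem~3.6]{Ba}, \cite[Proposition~2 and Theorem~1]{Be}}]\label{tA}
Let a problem of class $C^1$ satisfy~\textup{(iii)}. If \textup{(iv)} holds with
some tail bound, then $J\colon\Omega\to[-\infty,\infty)$ is well defined and
attains its maximum. If \textup{(v)} holds, then $I$ attains its maximum. The
same is true if $\Omega$ is restricted by a constraint $x(t)\in A$ with a closed
set $A\subset\R^n$ and remains nonempty.
\end{known}

Our main result is the following criterion.

\begin{theorem}\label{t1}
For a tail bound $\om$ the following statements are equivalent\textup:
\begin{enumerate}\itemsep=0pt
\item[\textup{(a)}] $\int_0^\infty\om(t)^{2/3}\,dt<\infty$\textup;
\item[\textup{(b)}] every problem of class $C^2$ that satisfies \textup{(iv)}
also satisfies~\textup{(v)}\textup;
\item[\textup{(c)}] $I$ attains its maximum in every problem of class $C^\infty$
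that satisfies \textup{(iii)} and~\textup{(iv)}\textup;
\item[\textup{(d)}] $\sup_\Omega I=\sup_\Omega J$ in every problem of class
$C^\infty$ that satisfies \textup{(iii)} and~\textup{(iv)}.
\end{enumerate}
\end{theorem}

The proof rests on an inequality for the first two terms of the Chen--Fliess
expansion of the integrand. Its constant does not depend on the size of the
coefficients.

\begin{lemma}\label{l1}
Let $h>0$, and let $a\colon U\to\R$ and $K\colon U\times U\to\R$ be bounded Borel
functions. For a Borel function $w\colon[0,h]\to U$ put
$$
  g_w(t):=a(w(t))+\int_0^tK(w(t),w(\sigma))\,d\sigma.
$$
If $\int_\Delta g_w\,dt\le\rho$ for all $w$ and all intervals
$\Delta\subset[0,h]$, then $\int_0^hg_w^+\,dt\le2\rho$ for all~$w$.
\end{lemma}

\begin{proof}
Note that $\rho\ge0$. Fix $w$ and put $P:=\{g_w>0\}$, $N:=[0,h]\setminus P$ and
$\ell:=|N|$, where $|\cdot|$ is the Lebesgue measure. The cases $\ell=0$ and
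$\ell=h$ are trivial, so let $0<\ell<h$.

First we delete the set $N$ from the time axis. Put $p(t):=|P\cap[0,t]|$, and let
$q(\tau):=\min p^{-1}(\tau)$ and $\bar w(\tau):=w(q(\tau))$ for
$0\le\tau\le h-\ell$. At every density point $t$ of~$P$ we have $q(p(t))=t$, and
so $\bar w(p(t))=w(t)$. Since $\dot p=\one_P$ a.e., every bounded Borel
function~$\varphi$ satisfies
\begin{equation}\label{change}
  \int_0^{p(t)}\varphi(\tau)\,d\tau=\int_{P\cap[0,t]}\varphi(p(\sigma))\,d\sigma.
\end{equation}

Next, for $s\in N$ we put the deleted time back as a single block, on which the
control has the constant value~$w(s)$:
$$
  w_s(\tau):=\begin{cases}
    \bar w(\tau),&0\le\tau\le p(s),\\
    w(s),&p(s)<\tau\le p(s)+\ell,\\
    \bar w(\tau-\ell),&p(s)+\ell<\tau\le h.
  \end{cases}
$$
An instant $t\in P$ is thereby moved to $\tau_s(t):=p(t)+\ell\,\one_{\{s<t\}}$.
By~\eqref{change}, for a.e.\ $t\in P$,
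\begin{equation}\label{moved}
  g_{w_s}(\tau_s(t))=a(w(t))+\int_{P\cap[0,t]}K(w(t),w(\sigma))\,d\sigma
  +\ell\,\one_{\{s<t\}}K(w(t),w(s)).
\end{equation}
Denote the right-hand side by $H(t,s)$. Using \eqref{change} again and applying
the hypothesis to~$w_s$, we obtain
$$
  \int_PH(t,s)\,dt=\int_0^{p(s)}g_{w_s}\,d\tau+\int_{p(s)+\ell}^hg_{w_s}\,d\tau
  \le2\rho\qquad\forall s\in N.
$$
The mean value over $s\in N$ of the last term in~\eqref{moved} equals
$\int_{N\cap[0,t]}K(w(t),w(s))\,ds$. Therefore
$\ell^{-1}\int_NH(t,s)\,ds=g_w(t)$, and Fubini's theorem gives
$\int_Pg_w\,dt\le2\rho$.
\end{proof}

To pass to nonlinear systems, write $z(t):=(t,x(t))$ and $F:=(1,f)$, and let $D$
denote the derivative with respect to $z=(t,x)$.

\begin{proposition}\label{p1}
Let \textup{(i)} hold, let $f_0$ be differentiable in~$z$ with $Df_0(z,\cdot)$
bounded for each~$z$, and let $T,\rho,\Lambda\ge0$. Suppose that for all
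$(x,u)\in\Omega$, $v\in U$ and $T\le s\le t\le T+1$ we have
$\int_s^tf_0\,d\sigma\le\rho$ and
\begin{equation}\label{taylor}
  \Bigl|f_0(z(t),v)-f_0(z(s),v)-Df_0(z(s),v)\int_s^tF(z(s),u(\sigma))\,d\sigma\Bigr|
  \le\Lambda(t-s)^2.
\end{equation}
Then
\begin{equation}\label{main}
  \int_T^{T+1}f_0^+\,dt\le2\rho+3\Lambda^{1/3}\rho^{2/3}\qquad\forall(x,u)\in\Omega.
\end{equation}
\end{proposition}

\begin{proof}
Fix $(x,u)\in\Omega$ and an interval $[s,s+h]\subset[T,T+1]$. Put
$$
  a(v):=f_0(z(s),v),\qquad K(v,v'):=Df_0(z(s),v)F(z(s),v').
$$
These functions are bounded and Borel. Given $w\colon[0,h]\to U$, replace $u$ on
$[s,s+h]$ by $w(\,\cdot-s)$. The new pair is admissible and passes
through~$z(s)$. By~\eqref{taylor}, its integrand at time $s+t$ differs from
$g_w(t)$ by at most $\Lambda t^2$. Hence the hypothesis of Lemma~\ref{l1} holds
with $\rho+\Lambda h^3/3$ in place of~$\rho$. Applying the lemma to
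$w=u(s+\cdot\,)$, we find for the original pair
$$
  \int_s^{s+h}f_0^+\,dt\le2\Bigl(\rho+\frac{\Lambda h^3}3\Bigr)+\frac{\Lambda h^3}3
  =2\rho+\Lambda h^3.
$$
Dividing $[T,T+1]$ into $M$ equal parts, we see that the integral
in~\eqref{main} is at most $2M\rho+\Lambda M^{-2}$. If $\rho,\Lambda>0$, take
$M=\lceil(\Lambda/\rho)^{1/3}\rceil$. If $\Lambda=0$, take $M=1$, and if
$\rho=0$, let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Assume (a) and consider a problem of class $C^2$ satisfying~(iv). Let $b$, $L$,
$M_1$ and $M_2$ bound the norms of $F$, $DF$, $Df_0$ and $D^2f_0$ on
$\R_+\times G\times U$. Along any admissible pair,
$$
  |z(t)-z(s)|\le b(t-s),\qquad
  \Bigl|z(t)-z(s)-\int_s^tF(z(s),u(\sigma))\,d\sigma\Bigr|\le\frac{Lb}2(t-s)^2.
$$
Since $G$ is convex, Taylor's formula gives~\eqref{taylor} with
$\Lambda=(M_1Lb+M_2b^2)/2$. By Proposition~\ref{p1},
$$
  \sup_{(x,u)\in\Omega}\int_T^\infty f_0^+\,dt
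  \le\sum_{j=0}^\infty\bigl(2\om(T+j)+3\Lambda^{1/3}\om(T+j)^{2/3}\bigr).
$$
By (a) and the monotonicity of~$\om$, the right-hand side tends to zero as
$T\to\infty$. This proves~\eqref{tails} and hence~(b).

Statement (b) implies (c) by Theorem~\ref{tA} and (d) by Remark~\ref{r1}.
Example~\ref{e1} below shows that both (c) and~(d) fail when (a) fails.
\end{proof}

\begin{remark}
The proof of~(b) remains valid if $f$, $f_0$ and $Df_0$ are bounded and $f$ and
$Df_0$ are Lipschitz in $(t,x)$ uniformly in~$u$. It uses no convexity in the
control, and its constants do not depend on $m$ and~$n$.
\end{remark}

The examples need three simple tools. The first is Bonnet's mean value theorem:
if $\varphi\ge0$ is continuous and monotone on $[s,t]$ and $g$ is integrable, then
$\int_s^t\varphi g\,d\sigma=(\max\varphi)\int_\Delta g\,d\sigma$ for some interval
$\Delta\subset[s,t]$. The other two are the following lemmas.

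\begin{lemma}\label{l2}
Let $\gamma$ be a tail bound with $\int_0^\infty\gamma\,dt=\infty$. Then there is
an $\eps\in C^\infty(\R_+)$, with every derivative bounded, such that
$0<\eps\le\min\{\gamma,1\}$, $-1<\dot\eps<0$ and $\int_0^\infty\eps\,dt=\infty$.
\end{lemma}

\begin{proof}
The function $\gamma$ is positive and bounded. Take a nonzero smooth
$\kappa\ge0$ supported in $(0,1)$ and put
$\eps(t):=c(1+e^{-t})\int_0^1\kappa(s)\gamma(t+s)\,ds$ with a small $c>0$.
\end{proof}

\begin{lemma}\label{l3}
Let $\eps$ be positive, continuous and nonincreasing, let $\alpha\in\{1,2\}$, and
let $x\colon\R_+\to\R$ be Lipschitz with $|\dot x|\le2$. Then
$$
  \int_T^{T'}\bigl(\eps\dot x-|x|^\alpha\bigr)\,dt\le(2\eps(T))^{1+1/\alpha}
  \qquad\forall\,T'\ge T\ge0.
$$
\end{lemma}

\begin{proof}
Put $c:=(2\eps(T))^{1/\alpha}$ and $\bar x:=\max\{-c,\min\{x,c\}\}$. Then
$\eps\dot x-|x|^\alpha\le\eps\dot{\bar x}$ for a.e.\ $t\ge T$. This is obvious
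where $|x|<c$. Where $|x|\ge c$, the left-hand side is nonpositive and
$\dot{\bar x}=0$ a.e. By Bonnet's theorem,
$\int_T^{T'}\eps\dot{\bar x}\,dt\le2c\,\eps(T)$.
\end{proof}

Given a positive continuous function $\mu$ on $[t_0,\infty)$, we can choose points
$t_0<t_1<\dots$, $t_i\to\infty$, so close together that
$\zeta(t):=\frac12\min_i|t-t_i|$ does not exceed $\mu(t)$ for $t\ge t_0$. We call
$\zeta$ a \emph{sawtooth under~$\mu$}. Note that $|\dot\zeta|=1/2$ a.e.

\begin{example}\label{e1}
Suppose that $\int_0^\infty\om^{2/3}\,dt=\infty$, and take $\eps$ from
Lemma~\ref{l2} with $\gamma=\frac12\om^{2/3}$. We begin with the scalar
linear-quadratic problem
\begin{equation}\label{lq}
  \dot x=u-x,\quad x(0)=0,\quad u\in[-1,1],\qquad f_0=\eps(t)(u-x)-x^2.
\end{equation}
It is of class $C^\infty$ with $G=[-1,1]$, and it satisfies (iv) by
Lemma~\ref{l3} with $\alpha=2$.

Put $\mu:=\min\{1/8,-\dot\eps/3\}$; this function is summable. Let $\zeta$ be a
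sawtooth under~$\mu$ with $t_0=0$, and let
$$
  d(t):=\min\Bigl\{\frac t8,\ \inf_{s\ge0}\Bigl(\mu(s)+\frac{|t-s|}8\Bigr)\Bigr\}.
$$
Then $d(0)=0$, $0<d(t)\le\mu(t)$ for $t>0$, and $d$ is Lipschitz with
constant~$1/8$. Any Lipschitz function $x$ with $x(0)=0$, $0\le x\le2\mu$ and
$|\dot x|\le5/8$ is an admissible trajectory, with control $u=\dot x+x$. For such
a trajectory, integration by parts gives
\begin{equation}\label{value}
  J(x,u)=\int_0^\infty x\,(-\dot\eps-x)\,dt<\infty,
\end{equation}
where the integrand is positive whenever $x>0$. For $x=\zeta$ and $x=\zeta+d$ we
have in addition $|\dot x|\ge3/8$. Hence $\int_0^\infty|f_0|\,dt=\infty$ and
$I=-\infty$ on these two trajectories. So (v) already fails in
problem~\eqref{lq}.

To violate (c) and (d), we add one state variable. Let $\Gamma\subset\R^2$ be a
closed set. By Whitney's construction, there is a smooth function $\psi\ge0$,
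bounded together with each of its derivatives, whose zero set is~$\Gamma$.
(Write the complement of $\Gamma$ as a union of open discs~$B_i$, take smooth
$\psi_i\ge0$ positive exactly on~$B_i$, and put
$\psi:=\sum_i2^{-i}\psi_i/\|\psi_i\|_{C^i}$.) Consider the problem
\begin{equation}\label{two}
\begin{gathered}
  \dot x=u-x,\qquad\dot y=\psi(t,x)(1-y),\qquad x(0)=y(0)=0,\qquad u\in[-1,1],\\
  f_0=\eps(t)(u-x)-x^2-y.
\end{gathered}
\end{equation}
It is of class $C^\infty$ with $G=[-1,1]\times[0,1]$ and satisfies (iii)
and~(iv). If the graph of $x$ lies in~$\Gamma$, then $y\equiv0$ and the
functionals are those of problem~\eqref{lq}. Otherwise $y$ eventually exceeds a
positive constant, and $I=J=-\infty$.

First let $\Gamma$ be the union of the graphs of $0$ and~$\zeta$. The
trajectories in $\Gamma$ are the functions $\zeta\one_E$, where $E$ is a union of
intervals $[t_i,t_{i+1}]$. By~\eqref{value}, $x=\zeta$ is the only maximizer
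of~$J$. Since $I=-\infty$ there and $I\le J$ everywhere, all values of $I$ are
less than $\max J$. On the trajectories $\zeta\one_{[0,t_i]}$ we have
$I=J\to\max J$. Thus the supremum of $I$ is finite and is not attained, so (c)
fails.

Now let $\Gamma$ be the union of the graphs of $0$ and $\zeta+d$. These graphs
meet only at $t=0$, so they are the only trajectories in~$\Gamma$. The unique
maximizer of $I$ is $x=0$, with value~$0$. The unique maximizer of $J$ is
$x=\zeta+d$, with a positive value. So (d) fails, and the proof of
Theorem~\ref{t1} is complete.
\end{example}

Theorem~\ref{t1} shows that derivatives of order higher than two do not improve
the exponent. This is an effect of the one-sided character of~(iv). Indeed,
consider the two-sided condition, which holds in Besov's example:
\begin{enumerate}
\item[(iv$'$)] $\bigl|\int_T^{T'}f_0\,dt\bigr|\le\om(T)$ for all $(x,u)\in\Omega$
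and $T'\ge T\ge0$.
\end{enumerate}

\begin{theorem}\label{t2}
For a tail bound $\om$ and an integer $k\ge1$ the following statements are
equivalent\textup:
\begin{enumerate}\itemsep=0pt
\item[\textup{(a)}] $\int_0^\infty\om(t)^{k/(k+1)}\,dt<\infty$\textup;
\item[\textup{(b)}] every problem of class $C^k$ that satisfies \textup{(iv$'$)}
also satisfies~\textup{(vi)}\textup;
\item[\textup{(c)}] $I$ attains its maximum in every problem of class $C^k$ that
satisfies \textup{(iii)} and~\textup{(iv$'$)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Follow an admissible pair up to time $T$ and then use a constant control~$v$. For
the new pair put $\Phi(t):=\int_T^tf_0\,d\sigma$, $t\ge T$. By (iv$'$) and~(ii),
we have $|\Phi|\le\om(T)$ and $|\Phi^{(k+1)}|\le C$, where $C$ depends only on the
problem. The Landau--Kolmogorov inequality on a half-line~\cite{KZ},
$$
  \|\dot\Phi\|_\infty\le C_k\|\Phi\|_\infty^{k/(k+1)}\|\Phi^{(k+1)}\|_\infty^{1/(k+1)},
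$$
yields $|f_0(T,x(T),v)|\le C'\om(T)^{k/(k+1)}$. So (a) implies~(b). Next, (b)
implies (c) by Theorem~\ref{tA}. Example~\ref{e2} shows that (c) implies~(a).
\end{proof}

\begin{example}\label{e2}
Suppose that $\gamma:=\om^{k/(k+1)}$ is not summable, and take $\eps$ from
Lemma~\ref{l2}. Note that $\eps^2\le\om$. Put
$N_j:=\lceil\om(j+1)^{-1/(k+1)}\rceil$; then $\sum_jN_j^{-k}=\infty$. Let
$\varphi\not\equiv0$ be a smooth $1$-periodic function with values in $[0,1/2]$
that vanishes near the integers. Define
$$
  S(t):=\tfrac12\eps(t)^2+N_j^{-k-1}\varphi(N_jt),\qquad t\in[j,j+1],\quad j=0,1,\dots
$$
Then $0<S\le\om$, the derivatives of $S$ up to order $k+1$ are bounded, and
$\int_0^\infty|\dot S|\,dt=\infty$. The problem
$$
  \dot x=-ux,\quad x(0)=1,\quad u\in[0,1],\qquad f_0=-\dot S(t)\,x
$$
is of class $C^k$ with $G=[0,1]$ and satisfies~(iii). Its trajectories are
nonincreasing, so (iv$'$) follows from Bonnet's theorem. Integration by parts
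gives $J(x,u)=S(0)-\int_0^\infty Sux\,dt$. The only maximizer of $J$ is $u=0$,
and there $I=-\infty$. For $u=\one_{[T,\infty)}$ the integrand is summable and
$I=J\ge S(0)-\om(T)$. Hence $\sup I=S(0)$ is not attained.
\end{example}

\begin{remark}
Without uniform bounds on the derivatives no positive tail bound is sufficient.
For any such $\om$ there is a smooth function $S$ with $0<S\le\om$,
$|\dot S|\le1$ and $\int_0^\infty|\dot S|\,dt=\infty$. With this $S$, the problem
of Example~\ref{e2} satisfies (iv$'$), while $I$ has no maximizer.
\end{remark}

We return to the one-sided condition and allow a state constraint $x(t)\in A$,
where $A$ is a closed set containing~$x_0$. In this case $\Omega$ consists only of
the pairs that obey the constraint. In the spirit of Soner's
condition~\cite{So}, we call the constraint \emph{inward pointing} if there are
$c,h_0>0$ with the following property. Whenever a solution of~\eqref{sys} lies in
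$A$ on $[0,T]$, its control can be changed after time~$T$ so that, for
$T\le t\le T+h_0$, the set $A$ contains the closed ball of radius $c(t-T)$
centered at the new state.

The exponent $2/3$ drops to $1/2$ if one asks for a majorant, or assumes only one
derivative, or admits such constraints.

\begin{theorem}\label{t3}
For a tail bound $\om$ the following statements are equivalent\textup:
\begin{enumerate}\itemsep=0pt
\item[\textup{(a)}] $\int_0^\infty\om(t)^{1/2}\,dt<\infty$\textup;
\item[\textup{(b)}] every problem of class $C^1$, unconstrained or with an
inward-pointing constraint, that satisfies \textup{(iv)} also
satisfies~\textup{(vi)}\textup;
\item[\textup{(c)}] every unconstrained problem of class $C^\infty$ that
satisfies \textup{(iii)} and \textup{(iv)} also satisfies~\textup{(vi)}\textup;
\item[\textup{(d)}] $I$ attains its maximum in every unconstrained problem of
class $C^1$ that satisfies \textup{(iii)} and~\textup{(iv)}\textup;
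\item[\textup{(e)}] $I$ attains its maximum in every problem of class $C^\infty$
with an inward-pointing constraint that satisfies \textup{(iii)}
and~\textup{(iv)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). An unconstrained problem corresponds to $A=\R^n$. Let $b\ge c$ bound
$|f|$ on $\R_+\times G\times U$, and fix $(x,u)\in\Omega$, $T\ge0$, $v\in U$ and
$h\in(0,h_0]$. Follow $x$ up to time~$T$, move inward for time~$h$, and then use
the control $v$ for time $ch/b$. The state stays in~$A$, and repeated use of the
inward-pointing property extends the pair to an admissible one. While $v$ is in
use, the integrand is at least $f_0(T,x(T),v)-Ch$, where $C$ depends only on the
problem. By~(iv),
$$
  f_0(T,x(T),v)\le\frac{b\,\om(T)}{ch}+Ch.
$$
Take $h=\min\{h_0,\om(T)^{1/2}\}$, or let $h\to0$ if $\om(T)=0$. Since $\om$ is
bounded, we obtain $f_0(T,x(T),v)\le C'\om(T)^{1/2}$. This proves~(b). In turn,
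(b) implies~(c), and by Theorem~\ref{tA} it implies (d) and~(e).

Now suppose that (a) fails. Then (d) fails by Example~\ref{e2} with $k=1$. Take
$\eps$ from Lemma~\ref{l2} with $\gamma=\frac12\om^{1/2}$ and consider the problem
$$
  \dot x=u-x,\quad x(0)=0,\quad u\in[0,1],\qquad f_0=\eps(t)(u-x)-x.
$$
Here $0\le x\le1$, so (iv) holds by Lemma~\ref{l3} with $\alpha=1$. For the
control $\one_{[s,\infty)}$, the integrand at time $t\ge s$ is at least
$\eps(t)-2(t-s)$. Letting $s$ run over the positive rationals, we see that any
common majorant satisfies $\lambda\ge\eps$ a.e. So (c) fails. There is not even a
majorant on $\Omega$ with a convergent improper integral, of the kind used
in~\cite{Bo}.

Finally, consider problem~\eqref{two} with the present~$\eps$, with $x^2$ replaced
by $x$ in~$f_0$, and with the constraint $x\ge0$. Again (iv) holds by
Lemma~\ref{l3}. The control $u=1$ shows that the constraint is inward pointing,
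with $c=1/2$ and $h_0=1$. Put $\eta(t):=te^{-t}/8$. Let $\zeta$ be a sawtooth under
$\eta$ with $t_0=1$, extended by zero to $[0,1]$, and let $\Gamma$ be the union of
the graphs of $\eta$ and $\eta-\zeta$. The trajectories in $\Gamma$ are the
functions $x=\eta-\zeta\one_E$, where $E$ is a union of intervals
$[t_i,t_{i+1}]$. All of them are admissible, and on them
$J=-\int_0^\infty(1+\dot\eps)x\,dt$. Since $\dot\eps>-1$, the only maximizer of
$J$ is $x=\eta-\zeta$. On it $|\dot x|\ge3/8$ for a.e.\ $t\ge1$, so $I=-\infty$.
For $E=[1,t_i]$ we have $I=J\to\max J$. Hence $\sup I$ is not attained, and (e)
fails.
\end{proof}

In growth models the states are usually unbounded and the discount factor is
exponential. The question then takes another form: how much lower can the discount
rate be under the Dmitruk--Kuz'kina condition than under Balder's? Consider an
unconstrained problem satisfying~(i) with
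$$
  f=f(x,u),\qquad f_0=e^{-rt}g(x,u).
$$
Assume that $f$ is $C^1$ in~$x$, that $g$ is $C^2$ in~$x$, and that for some
$p,\nu\ge0$ and $C>0$
\begin{equation}\label{growth}
\begin{gathered}
  \|D_xf(\xi,v)\|\le C,\qquad\|D_x^jg(\xi,v)\|\le C(1+|\xi|)^{p-j}\quad(j=0,1,2),\\
  (1+|x(t)|)^p\le Ce^{\nu t}
\end{gathered}
\end{equation}
for all $\xi\in\R^n$, $v\in U$, $t\ge0$ and all trajectories~$x$. Let $\rDK$ be
the infimum of the rates $r\in\R$ for which (iv) holds with some tail bound, and
let $\rB$ be the infimum of those for which (v) holds.

\begin{theorem}\label{t4}
Under these assumptions,
$$
  \rDK\le\rB\le\tfrac23\,\rDK+\tfrac13\,\nu.
$$
For every $\nu\ge0$ and every prescribed real value $\rDK\le\nu$, the second
inequality becomes an equality for some bilinear system with $g$ linear in~$x$
and $p=1$.
\end{theorem}

\begin{proof}
Condition (vi) holds for $r>\nu$. Together with Remark~\ref{r1}, this gives
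$\rDK\le\rB\le\nu$. Suppose that (iv) holds for $r=r_0$. We apply
Proposition~\ref{p1} to the undiscounted integrand~$g$; the constants $C_i$ below
do not depend on $T$ or on the pair. By Bonnet's theorem, the integrals of $g$
over subintervals of $[T,T+1]$ do not exceed $\rho:=C_1e^{r_0T}$.

Let us check~\eqref{taylor}. Put $R:=1+|x(s)|$. For $0\le t-s\le1$, Gronwall's
inequality gives
$$
  |x(t)-x(s)|\le C_2R(t-s),\qquad
  \Bigl|x(t)-x(s)-\int_s^tf(x(s),u(\sigma))\,d\sigma\Bigr|\le C_2R(t-s)^2.
$$
If $C_2(t-s)\le1/2$, then $R/2\le1+|\xi|\le3R/2$ on the segment joining $x(s)$
and~$x(t)$. By Taylor's formula and~\eqref{growth}, the left-hand side
of~\eqref{taylor} is then at most $C_3R^p(t-s)^2$. If $C_2(t-s)>1/2$, a bound of
the same form holds because each of the three terms is $O(R^p)$. So we may take
$\Lambda:=C_4e^{\nu T}$, and \eqref{main} becomes
$$
  \int_T^{T+1}g^+\,dt\le C_5\bigl(e^{r_0T}+e^{(2r_0+\nu)T/3}\bigr).
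$$
Thus \eqref{tails} holds for all $r>\max\{r_0,(2r_0+\nu)/3\}$. Letting $r_0$
approach $\rDK\le\nu$, we obtain the second inequality.

To see that it is sharp, fix $\beta\ge0$ and let $\dot\xi=u-\xi$, $\xi(0)=0$,
$u\in[-1,1]$. The vector
$x=(e^{\nu t},e^{\nu t}\xi,e^{\nu t}\xi^2,e^{(\nu-\beta)t},e^{(\nu-\beta)t}\xi)$
solves the bilinear system
\begin{gather*}
  \dot x_1=\nu x_1,\qquad\dot x_2=(\nu-1)x_2+ux_1,\qquad\dot x_3=(\nu-2)x_3+2ux_2,\\
  \dot x_4=(\nu-\beta)x_4,\qquad\dot x_5=(\nu-\beta-1)x_5+ux_4.
\end{gather*}
Put $g:=ux_4-x_5-x_3$. Then \eqref{growth} holds with $p=1$, and along
trajectories
$$
  f_0=e^{(\nu-r)t}\bigl(e^{-\beta t}\dot\xi-\xi^2\bigr).
$$
If $r\le\nu-\beta$, take for $\xi$ a sawtooth under $e^{-\beta t}/2$ with $t_0=0$.
Then $f_0\ge1/4$ wherever $\dot\xi>0$, so (v) fails. Hence $\rB\ge\nu-\beta$. On
the other hand, by Lemma~\ref{l3} and Bonnet's theorem, the integrals of $f_0$
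over subintervals of $[j,j+1]$ do not exceed $C_6e^{(\nu-r-3\beta/2)j}$. Summing
over~$j$, we obtain (iv) for every $r>\nu-3\beta/2$. Therefore
$$
  \nu-\beta\le\rB\le\tfrac23\,\rDK+\tfrac13\,\nu\le\nu-\beta.
$$
So equality holds throughout, and $\rDK=\nu-3\beta/2$.
\end{proof}

\begin{remark}
The second inequality of Theorem~\ref{t4} can be written as
$\nu-\rDK\le\frac32(\nu-\rB)$. In this class of models, the Dmitruk--Kuz'kina
condition thus reaches at most one and a half times as far below the growth
bound~$\nu$ as Balder's condition does. In particular, if $\rB=\nu$, the two
critical rates coincide.
\end{remark}

\end{document}
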